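# LOG-CONCAVITY IN THE SAMPLE SIZES AND NEAR-OPTIMAL FINITE-BUDGET ALLOCATION FOR STUDENT *t* SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how to divide a finite simulation budget among independent heavy-tailed systems when the allocation is static and the smallest sample average is selected. The outputs have *t*-distributions with at least one degree of freedom, or belong to a larger class of symmetric infinitely divisible laws. We prove that the probability that the vector of estimation errors lies in a symmetric convex set is log-concave in the sample sizes. For known distributions and real-valued sample sizes, one convex program then achieves a probability of false selection of at most $p^*(1+p^*)$ whenever the optimal value $p^*$ is at most $0.4$. The bound is uniform in the budget, the number of systems, the gaps, the scales and the degrees of freedom. It survives rounding up, which costs less than one extra sample per system. With two systems the original problem is itself convex. With three it need not be.

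## 1 INTRODUCTION

Consider $k\ge2$ independent systems. One run of system $i$ returns $\mu_i+\xi^{(i)}$, where the noise $\xi^{(i)}$ is symmetric about zero. Small values are preferred, and the systems are labeled so that $\delta_i=\mu_i-\mu_1>0$ for $i\ge 2$. A static allocation divides an integer budget $n\ge k$ into sample sizes $m=(m_1,\ldots,m_k)$, after which the system with the smallest sample average is selected. If $Y_i=Y_i(m_i)$ is the error in the $i$th average, the probability of false selection is

$$p(m)=\mathbb P\{Y_1-Y_i>\delta_i\ \text{ for some } i\ge2\},$$

and the allocation problem is

$$\begin{aligned}\min\quad&p(m)\\ \text{s.t.}\quad&\sum_{i=1}^k m_i=n\\&m_i\ge1,\qquad i=1,\ldots,k.\end{aligned}\tag{1}$$

We write $\mathscr M_n$ for the feasible set and $p_n^*$ for the optimal value. Sample sizes may be real numbers. Section 3 gives this an exact meaning and accounts for rounding.

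Broadie, Han and Zeevi (2007) studied this problem for regularly varying tails, with the *t*-distribution as their running example. They set the finite-budget problem aside as intractable and determined the polynomial rate at which $p$ decays. Blanchet, Liu and Zwart (2008) obtained sharp asymptotics. To our knowledge, all existing optimality guarantees for (1) under heavy tails are asymptotic.

This paper asks whether, for *t* systems, problem (1) has a convex structure at every budget. There are reasons for doubt. The *t* density is not log-concave. Averaging changes its shape as well as its scale. As the budget grows, the typical cause of an error can pass from a Gaussian fluctuation to a single outlier.

Nevertheless, the answer is yes for two systems. For any number of systems, a convex program solves (1) up to a relative error of at most $p_n^*$, provided $p_n^*\le0.4$. Both results come from a coupling of all sample sizes, under which the average of *t* variables is a normal variable with a random scale whose reciprocal is concave in the sample size along every path. The results require symmetric noise from the class defined in Section 3, and they concern only static allocations with selection by sample averages.

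## 2 REVIEW OF RELATED RESULTS

### 2.1 LARGE BUDGETS

For light tails, Chen et al. (2000) and Glynn and Juneja (2004) derive sampling proportions from a Gaussian approximation and from a large deviations rate, respectively. For heavy tails, Broadie, Han and Zeevi (2007) show that all positive proportions give the same polynomial exponent. When the tails are comparable, Blanchet, Liu and Zwart (2008) identify the proportions that minimize the constant in front. None of these proportions depends on the budget. Proposition 1 below shows that no rule of that kind can stay within a universal factor of $p_n^*$ for *t* systems.

### 2.2 FINITE BUDGETS

The finite-budget results we know of assume light tails. For normal outputs, Bechhofer, Hayter and Tamhane (1991) study the indifference zone version of (1). Cao et al. (2023) prove that the Bonferroni bound on $p$ is convex at every budget. Shi, Peng and Tuffin (2024) optimize truncations of a series expansion of $p$. Peng et al. (2015) show that $p$ need not be monotone in the sample sizes, even for normal outputs.

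We borrow three ideas. The two-sided criterion used below appears, for normal comparisons with a control, in Bechhofer and Nocturne (1972). Its comparison with a one-sided probability parallels an inequality for Kolmogorov–Smirnov tests (Vandewiele and Noé 1967). Finally, Eskenazis, Nayar and Tkocz (2018) combine the Gaussian B-inequality with a log-concave mixing law to study *rescalings* of a fixed Gaussian mixture. Their theorem does not apply here, because a change of sample size is not a rescaling. What we add is a representation in which the sample size and the mixing variables enter in a jointly concave way.

## 3 ALLOCATING A FINITE BUDGET AMONG HEAVY-TAILED SYSTEMS

The proofs use one structural property of the *t*-distribution, which we isolate in a definition.

**Definition 1.** *A nondegenerate distribution belongs to the class $\mathscr C$ if its characteristic function is $e^{-\psi(t)}$ with*

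$$\psi(t)=\frac{vt^2}{2}+\int_0^\infty\left(1-e^{-t^2/(2r^2)}\right)dH(r),\tag{2}$$

*where $v\ge0$ and $H:[0,\infty)\to[0,\infty)$ is **convex**, with $H(0)=0$ and $\int_1^\infty r^{-2}dH(r)<\infty$.*

Such a variable is a normal term plus a Poisson sum of normal shocks, and $H(r)$ is the expected number of shocks with standard deviation above $1/r$. Multiplication by $\sigma>0$ turns the pair $(v,H)$ into $(\sigma^2v,H(\sigma\,\cdot))$, and independent sums add the pairs. Thus $\mathscr C$ is closed under both operations. It contains the normal laws ($H=0$) and the symmetric stable laws of index $\beta\in[1,2)$ ($v=0$, $H(r)=cr^\beta$).

**Lemma 1.** *The t-distribution with $\nu\ge1$ degrees of freedom belongs to $\mathscr C$.*

*Proof.* See Appendix. □

For real $\ell>0$, let $Y(\ell)$ have characteristic function $\exp(-\ell\psi(t/\ell))$. When $\ell$ is an integer, this is the law of an average of $\ell$ independent copies of the noise. This defines $p(m)$ for real $m$.

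The key to the paper is the following form of the series representation of Ferguson and Klass (1972) and Rosiński (1991). If $H\not\equiv0$, let $h$ be the inverse of $H$ restricted to $[r_0,\infty)$, where $r_0=\max\{r:H(r)=0\}$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process, and let $Z$ be an independent standard normal variable.

**Lemma 2.** *For a distribution in $\mathscr C$, put $\rho(\ell,\gamma)=\ell h(\gamma/\ell)$. Then $\rho$ is positive and jointly concave on $(0,\infty)^2$, and it is nondecreasing in $\ell$. For every $\ell>0$,*

$$Y(\ell)\stackrel d=Z\sqrt{V(\ell)},\qquad V(\ell)=\frac v\ell+\sum_{j\ge1}\rho(\ell,\Gamma_j)^{-2},\tag{3}$$

*and $0<V(\ell)<\infty$ almost surely. The series is omitted if $H\equiv0$.*

*Proof.* See Appendix. □

The first term of the series is the single outlier of the asymptotic theory, and the many small terms produce the Gaussian fluctuation. Formula (3) retains both at every sample size.

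### 3.1 MAIN THEORETICAL RESULTS

**Theorem 1.** *Let $k\ge1$, and let the noises be independent with distributions in $\mathscr C$, not necessarily identical. For every closed convex set $D\subset\mathbb R^k$ with $D=-D$, the function*

$$m\mapsto\mathbb P\{(Y_1(m_1),\ldots,Y_k(m_k))\in D\}$$

*is log-concave on $(0,\infty)^k$ and nondecreasing in each coordinate.*

*Proof.* See Appendix. □

For normal noise this follows at once from the B-inequality, so the content of the theorem lies in the non-normal case.

The event of correct selection is not symmetric. We therefore replace it by the event that every difference of means is estimated to within its own size:

$$Q(m)=\mathbb P\{|Y_1-Y_i|\le\delta_i\ \text{ for all } i\ge2\}.$$

By Theorem 1, minimizing $-\log Q$ over $\mathscr M_n$ is a convex program. The next result shows how little the replacement costs.

**Theorem 2.** *Let the noises be independent with distributions in $\mathscr C$. Let $\hat m$ maximize $Q$ over $\mathscr M_n$, and put $q=Q(\hat m)$. Then*

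$$\frac{1-q}{2}\le p_n^*\le p(\hat m)\le1-\sqrt q.\tag{4}$$

*Consequently, if $p_n^*\le1/2$, then*

$$p(\hat m)\le1-\sqrt{1-2p_n^*},\tag{5}$$

*and the right side is at most $p_n^*(1+p_n^*)$ when $p_n^*\le0.4$. These upper bounds also hold for the integer allocation $(\lceil\hat m_1\rceil,\ldots,\lceil\hat m_k\rceil)$, which uses at most $n+k-1$ samples.*

*Proof.* See Appendix. □

For small $p_n^*$, the relative error allowed by (5) is about $p_n^*/2$; see Table 1. If the noises have finite means, then $p_n^*\to0$ and hence $p(\hat m)/p_n^*\to1$ as $n\to\infty$. Thus $\hat m$ also attains the optimal asymptotic constant, whether or not the tails are comparable.

Table 1: The bound (5), rounded upward.

| $p_n^*$ | 0.2 | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|---|
| bound on $p(\hat m)$ | 0.2255 | 0.1056 | 0.05132 | 0.010051 | 0.0010006 |

The objective is a one-dimensional integral, whatever the value of $k$. If $G_i$ is the distribution function of $Y_i(m_i)$, available by Fourier inversion, then

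$$Q(m)=\int\prod_{i=2}^k\left[G_i(y+\delta_i)-G_i(y-\delta_i)\right]dG_1(y).$$

The interval in (4) then certifies the value of $p_n^*$.

The coupling also gives exact convexity statements for the error probabilities themselves.

**Theorem 3.** *Let the noises be independent with distributions in $\mathscr C$, and let $i\ge2$.*

*(a) The probability $\mathbb P\{Y_1-Y_i>\delta_i\}$ is jointly convex and nonincreasing in $(m_1,m_i)$. In particular, (1) is a convex program when $k=2$.*

*(b) For every $k$, the function $p(m)$ is convex and nonincreasing in $m_i$ when the other sample sizes are held fixed.*

*Proof.* See Appendix. □

Part (a) extends the convexity of the Bonferroni bound, proved for normal outputs by Cao et al. (2023), to all of $\mathscr C$. That bound can count one outlier from system 1 as many as $k-1$ times, which is why Theorem 2 uses $Q$ instead.

### 3.2 UNKNOWN PARAMETERS

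Let $\Theta$ be any nonempty family of instances with $k$ systems. Each instance has independent noises in $\mathscr C$ and a unique best system, but the gaps, scales, tails and identity of the best system may vary. Define $p_\theta$ and $Q_\theta$ relative to the best system of instance $\theta$, and put

$$\overline p=\sup_{\theta\in\Theta}p_\theta,\qquad \underline Q=\inf_{\theta\in\Theta}Q_\theta.$$

**Corollary 1.** *The function $\underline Q$ is log-concave, and Theorem 2 holds with $(\overline p,\underline Q)$ in place of $(p,Q)$. If $\Theta$ is closed under relabeling of the systems, then equal allocation maximizes $\underline Q$ over $\mathscr M_n$.*

*Proof.* See Appendix. □

For such a family, equal allocation is therefore minimax up to the error in (5), at every budget. This is a finite-budget counterpart of the finding of Broadie, Han and Zeevi (2007) that simple allocations suffice under heavy tails.

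## 4 EXAMPLES AND COUNTEREXAMPLES

The statements in this section are proved analytically and do not rely on simulation.

### 4.1 TWO SYSTEMS

By Theorem 3(a), bisection on the sign of the forward difference finds the best integer allocation with $O(\log n)$ evaluations of $p$. This covers unequal degrees of freedom, as in Figure 3(b) of Broadie, Han and Zeevi (2007).

If the two noises are multiples $\sigma_1\xi$ and $\sigma_2\xi$ in distribution, where $\xi$ has pair $(v,H)$, the solution is explicit. Put $\sigma=\sigma_1+\sigma_2$. The variable $Y_1-Y_2$ has the pair on the left below, and Jensen's inequality gives, entry by entry,

$$\left(v\sum_{i=1}^2\frac{\sigma_i^2}{m_i},\ \sum_{i=1}^2m_iH\Big(\frac{\sigma_ir}{m_i}\Big)\right)\ \ge\ \left(\frac{v\sigma^2}{n},\ nH\Big(\frac{\sigma r}{n}\Big)\right).$$

Equality holds when $m_i=n\sigma_i/\sigma$. Enlarging $v$ and $H$ enlarges the variance in (3) along every path. Hence the Gaussian rule $m_i\propto\sigma_i$, when feasible, is exactly optimal for every budget and gap. This last step is a peakedness comparison in the spirit of Proschan (1965).

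### 4.2 MULTIPLE SYSTEMS

Theorem 2 applies to all the five-system *t* examples of Broadie, Han and Zeevi (2007). Their non-static heuristic does not use the observations, so it is among the allocations against which $\hat m$ is compared.

The next result shows that dependence on the budget is essential. It applies to every choice of limiting proportions, including those of Blanchet, Liu and Zwart (2008).

**Proposition 1.** *Consider three systems with means $0,1,1$ and standard t noise with $\nu$ degrees of freedom. For every $R>1$, the following holds for all sufficiently large $\nu$. For every vector $\alpha$ of positive proportions, which may depend on $\nu$, there is a budget $n$ with $\alpha n\in\mathscr M_n$ such that*

$$p_n^*\le1/R\qquad\text{and}\qquad p(\alpha n)>R\,p_n^*.$$

The passage from $p$ to $Q$ cannot simply be omitted, either.

**Proposition 2.** *There are three systems with scaled t noise with $\nu=3$, and a budget $n$, for which $p$ is not quasi-convex on $\mathscr M_n$.*

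### 4.3 THE DISTRIBUTIONAL ASSUMPTION

The restriction $\nu\ge1$ is sharp, and symmetry together with regular variation cannot replace membership in $\mathscr C$.

**Proposition 3.** *Let $u(\ell)$ be the probability that an average of $\ell$ independent copies of the noise lies in $[-1,1]$. The sequence $u(1),u(2),\ldots$ is neither nondecreasing nor log-concave:*

*(a) for t noise with $0<\nu<1$;*

*(b) for some symmetric noise with regularly varying tails of any prescribed index $-\nu<-1$.*

The three propositions are proved in the Appendix.

## 5 CONCLUSIONS

For independent *t* systems with at least one degree of freedom, the probability of a symmetric convex error event is log-concave in the sample sizes. The finite-budget allocation problem is exactly convex for two systems. For any number of systems, a convex program attains its optimal value up to a factor $1+p_n^*$ whenever $p_n^*\le0.4$. No choice of fixed proportions achieves a universal constant factor.

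Two questions remain open. The example in Proposition 2 has $p$ near $1/2$, and we do not know whether $p$ itself is convex for *t* systems in the region where it is small. Also, our argument uses symmetry throughout and gives no guarantee for skewed outputs.

## A APPENDIX

We use the following published results, together with Prékopa's (1973) theorem that integrating some variables out of a log-concave function leaves a log-concave function.

**Theorem 4.** *[Cordero-Erausquin, Fradelizi and Maurey (2004); Anderson (1955)] Let $D\subset\mathbb R^k$ be closed and convex with $D=-D$, and let $Z_1,\ldots,Z_k$ be independent standard normal variables. Then*

$$g(x)=\mathbb P\{(e^{x_1/2}Z_1,\ldots,e^{x_k/2}Z_k)\in D\}$$

*is log-concave on $\mathbb R^k$ and nonincreasing in each coordinate.*

The log-concavity is the strong B-inequality, stated in this generality as Theorem 12 of Eskenazis, Nayar and Tkocz (2018). The monotonicity is Anderson's inequality.

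**Theorem 5.** *[Harris (1960); Esary, Proschan and Walkup (1967)] If $U$ has independent real coordinates, $A$ is an increasing Borel set and $B$ is a decreasing Borel set, then $\mathbb P\{U\in A\cap B\}\le\mathbb P\{U\in A\}\,\mathbb P\{U\in B\}$.*

**Theorem 6.** *[Grosswald (1976); Watson (1944, §13.74)] Let $s\ge1/2$. Let $J_s$ and $N_s$ be the Bessel functions of the first and second kind, and let $K_s$ be the modified Bessel function of the second kind. Put*

$$w(y)=\frac{2}{\pi y\,[J_s(y)^2+N_s(y)^2]}.$$

*Then $w$ is nondecreasing on $(0,\infty)$ with limit $1$, and*

$$\frac{K_{s-1}(t)}{K_s(t)}=\frac2\pi\int_0^\infty\frac{t}{t^2+y^2}\,w(y)\,dy,\qquad t>0.$$

**Proof of Lemma 1**

Put $s=\nu/2$. After rescaling, the density is proportional to $(1+x^2)^{-s-1/2}$, and the characteristic function is $2^{1-s}|t|^sK_s(|t|)/\Gamma(s)$. Since $(t^sK_s(t))'=-t^sK_{s-1}(t)$, we have $\psi'=K_{s-1}/K_s$ on $(0,\infty)$. Integrating the formula in Theorem 6 gives

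$$\psi(t)=\frac1\pi\int_0^\infty\log\Big(1+\frac{t^2}{y^2}\Big)w(y)\,dy.$$

By Frullani's integral,

$$\log\Big(1+\frac{t^2}{y^2}\Big)=2\int_0^\infty\left(1-e^{-t^2/(2r^2)}\right)e^{-y^2/(2r^2)}\,\frac{dr}{r}.$$

Tonelli's theorem and the substitution $y=rz$ now yield (2), with $v=0$ and

$$H'(r)=\frac2\pi\int_0^\infty e^{-z^2/2}\,w(rz)\,dz.$$

This derivative is nondecreasing and bounded because $w$ is. Hence $H$ is convex and satisfies the integrability condition. □

**Proof of Lemma 2**

The case $H\equiv0$ is immediate. Otherwise, $H$ is a continuous, strictly increasing, convex bijection from $[r_0,\infty)$ onto $[0,\infty)$. Its inverse $h$ is therefore concave, positive on $(0,\infty)$, and satisfies $h(0)\ge0$.

The function $\rho$ is the perspective of $h$, so it is jointly concave. It is nondecreasing in $\ell$ because $\rho(\ell,\gamma)=\gamma\,h(x)/x$ with $x=\gamma/\ell$, and $h(x)/x$ is nonincreasing.

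The Laplace functional of the Poisson process gives, for $t\neq0$,

$$\mathbb E\,e^{-t^2V(\ell)/2}=\exp\left(-\frac{vt^2}{2\ell}-\int_0^\infty\left(1-e^{-t^2/(2\rho(\ell,\gamma)^2)}\right)d\gamma\right).$$

Under the substitution $\gamma=\ell H(r)$ we have $\rho(\ell,\gamma)=\ell r$, so the right side equals $\exp(-\ell\psi(t/\ell))$. Letting $t\to0$ shows that $V(\ell)$ is finite almost surely, and it is clearly positive. The left side is the characteristic function of $Z\sqrt{V(\ell)}$, which proves (3). □

**Proof of Theorem 1**

*Step 1.* Apply Lemma 2 to each system, using independent Poisson processes and normal variables. With $g$ as in Theorem 4, the probability in question is

$$F(m)=\mathbb E\,g\big(\log V_1(m_1),\ldots,\log V_k(m_k)\big).$$

Each $V_i$ is nonincreasing in $m_i$, and $g$ is nonincreasing in each coordinate. Hence $F$ is nondecreasing.

*Step 2.* Fix $L\ge1$. For $\gamma_i=(\gamma_{i1},\ldots,\gamma_{iL})\in(0,\infty)^L$, put

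$$V_{i,L}(m_i,\gamma_i)=\frac{v_i}{m_i}+\sum_{j=1}^L\rho_i(m_i,\gamma_{ij})^{-2},$$

omitting terms that vanish identically. A positive concave function is log-concave, so each summand is log-convex in $(m_i,\gamma_i)$. Sums of log-convex functions are log-convex. Thus $\log V_{i,L}$ is jointly convex.

Since $g$ is log-concave and nonincreasing in each coordinate, the function

$$(m,\gamma)\mapsto g\big(\log V_{1,L}(m_1,\gamma_1),\ldots,\log V_{k,L}(m_k,\gamma_k)\big)\tag{6}$$

is jointly log-concave.

*Step 3.* The first $L$ points of the $k$ Poisson processes have joint density

$$\prod_{i=1}^ke^{-\gamma_{iL}}\,\mathbf 1\{0<\gamma_{i1}<\cdots<\gamma_{iL}\}.$$

This density is log-concave and does not depend on $m$. Multiply it by (6) and integrate over $\gamma$. By Prékopa's theorem, the resulting function $F_L(m)$ is log-concave.

*Step 4.* For fixed $m$, the truncated variances increase almost surely to $V_i(m_i)\in(0,\infty)$ as $L\to\infty$. The function $g$ is bounded and continuous, so $F_L(m)\to F(m)$. A pointwise limit of log-concave functions is log-concave. □

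**Proof of Theorem 2**

*Step 1.* Let $Y=(Y_1,\ldots,Y_k)$ and $C=\{y:y_1-y_i\le\delta_i\text{ for all }i\ge2\}$. By symmetry, both $\{Y\in C\}$ and $\{Y\in-C\}$ have probability $1-p(m)$. Their intersection has probability $Q(m)$.

In the independent coordinates $(Y_1,-Y_2,\ldots,-Y_k)$, the first event is decreasing and the second is increasing. The union bound and Theorem 5 therefore give

$$1-2p(m)\le Q(m)\le(1-p(m))^2.\tag{7}$$

*Step 2.* Theorem 1 applies with $D=C\cap(-C)$. This set has nonempty interior, so $Q>0$ by (3). Hence $Q$ is continuous and has a maximizer on $\mathscr M_n$.

For every $m\in\mathscr M_n$, the left inequality in (7) gives $p(m)\ge(1-q)/2$. The right inequality, applied at $\hat m$, gives $p(\hat m)\le1-\sqrt q$. This proves (4), and (5) follows from $q\ge1-2p_n^*$.

For $0\le x\le0.4$ we have $1-x-x^2>0$ and

$$(1-x-x^2)^2=1-2x+x^2(x^2+2x-1)\le1-2x.$$

Thus $1-\sqrt{1-2x}\le x(1+x)$ on this range.

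*Step 3.* Rounding up adds at most $k-1$ samples and, by Theorem 1, does not decrease $Q$. The right inequality in (7) therefore bounds $p$ at the rounded allocation by $1-\sqrt q$ as well. □

**Proof of Theorem 3**

(a) Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. By Lemma 2,

$$\mathbb P\{Y_1-Y_i>\delta_i\}=\mathbb E\,\bar\Phi(\delta_i\tau),\qquad\tau=\big(V_1(m_1)+V_i(m_i)\big)^{-1/2}.$$

Along each path, $\tau=(\sum_ax_a^{-2})^{-1/2}$. Here every $x_a$ has the form $\sqrt{m_b/v_b}$ or $\rho_b(m_b,\Gamma_{bj})$ with $b\in\{1,i\}$, and so is positive, concave and nondecreasing in $(m_1,m_i)$.

For finite sums, $x\mapsto(\sum_ax_a^{-2})^{-1/2}$ is a multiple of the power mean of order $-2$, which is concave and nondecreasing. Passing to the limit shows that $\tau$ is concave and nondecreasing. Since $\bar\Phi$ is convex and decreasing on $[0,\infty)$, the claim follows by taking expectations.

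(b) The same argument shows that, for $x>0$, the function $G_i(x)=\mathbb E\,\Phi\big(xV_i(m_i)^{-1/2}\big)$ is concave and nondecreasing in $m_i$. By (3), the density $f_1$ of $Y_1$ is even and nonincreasing in $|y|$. Put

$$W(y)=f_1(y)\prod_{j\ne1,i}G_j(\delta_j-y).$$

Conditioning on $Y_1$ gives $1-p=\int G_i(\delta_i-y)W(y)\,dy$. Using $G_i(-x)=1-G_i(x)$, this becomes

$$1-p=\int_0^\infty W(\delta_i+x)\,dx+\int_0^\infty G_i(x)\big[W(\delta_i-x)-W(\delta_i+x)\big]dx.$$

The function $W$ does not depend on $m_i$. The bracket is nonnegative because $|\delta_i-x|\le\delta_i+x$ and the product in $W$ is nonincreasing in $y$. Hence $1-p$ is concave and nondecreasing in $m_i$. □

**Proof of Corollary 1**

An infimum of continuous, nondecreasing, log-concave functions is upper semicontinuous, nondecreasing and log-concave. In particular, $\underline Q$ attains its maximum on $\mathscr M_n$. Applying (7) to each $\theta$ gives $1-2\overline p\le\underline Q\le(1-\overline p)^2$, and the rest of the proof of Theorem 2 is unchanged.

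If $\Theta$ is closed under relabeling, then $\underline Q$ is invariant under permutations of $m$. By log-concavity, averaging a maximizer over all permutations gives another maximizer. That average is $(n/k,\ldots,n/k)$. □

**Proof of Proposition 1**

Suppose the claim fails for some $R$. Then there are a sequence $\nu\to\infty$ and vectors $\alpha^\nu$ such that $p(\alpha^\nu n)\le Rp_n^*$ whenever $\alpha^\nu n\in\mathscr M_n$ and $p_n^*\le1/R$.

*Step 1.* Fix $\nu>2$ in the sequence. By Nagaev (1979), there is $c_\nu>0$ such that for each $x>0$,

$$\mathbb P\{Y(\ell)>x\}\sim c_\nu\ell^{1-\nu}x^{-\nu}\quad\text{as }\ell\to\infty$$

through the integers. The monotonicity in Theorem 1 extends this to real $\ell$.

By symmetry and independence, $p(m)\ge\frac12\mathbb P\{Y(m_i)>1\}$ for each $i=1,2,3$. If $n$ is a multiple of three, equal allocation makes $Y_1-Y_2$ distributed as $2Y(2n/3)$. Hence

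$$p_n^*\le2\,\mathbb P\{Y(2n/3)>1/2\}\sim4c_\nu(n/3)^{1-\nu}.$$

Letting $n\to\infty$ gives $(3\min_i\alpha_i^\nu)^{1-\nu}\le8R$. It follows that $\alpha^\nu\to(\frac13,\frac13,\frac13)$ as $\nu\to\infty$.

*Step 2.* Since $1/6<6/35$, we can fix $n\ge10$ such that

$$2\bar\Phi\big(\sqrt{6n/35}\big)<1/R\qquad\text{and}\qquad\bar\Phi\big(\sqrt{n/6}\big)>2R\,\bar\Phi\big(\sqrt{6n/35}\big).$$

As $\nu\to\infty$, the *t* characteristic function converges locally uniformly to $e^{-t^2/2}$. Comparing systems 1 and 2 therefore gives

$$\liminf_\nu p(\alpha^\nu n)\ge\bar\Phi\big(\sqrt{n/6}\big).$$

The allocation $(0.4n,0.3n,0.3n)$ and the union bound give

$$\limsup_\nu p_n^*\le2\bar\Phi\big(\sqrt{6n/35}\big).$$

For large $\nu$ the allocation $\alpha^\nu n$ is feasible, and these bounds contradict its assumed property. □

**Proof of Proposition 2**

*Step 1.* Let $M=0.55+\min(Z_2,Z_3)$, where $Z_2$ and $Z_3$ are independent standard normal variables, and put $f(\tau)=\mathbb E\,\Phi(\tau M)$. Then $f(0)=1/2$, while

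$$f'(0)=\frac{0.55-1/\sqrt\pi}{\sqrt{2\pi}}<0,\qquad\lim_{\tau\to\infty}f(\tau)=\Phi(0.55)^2>0.708^2>\frac12.$$

Hence there are $0<a<b<c$ with $f(b)<\min\{f(a),f(c)\}$.

*Step 2.* Take means $0,0.55,0.55$, and scale the $t_3$ noises to have standard deviations $\sqrt N,N,N$. With budget $2N^2$, consider the allocations

$$m(\tau)=(2j,\ N^2-j,\ N^2-j),\qquad j=\lceil\tau^2N/2\rceil.$$

As $N\to\infty$, the central limit theorem gives $(Y_1,Y_2,Y_3)\Rightarrow(Z_1/\tau,Z_2,Z_3)$, where $Z_1$ is a further independent standard normal variable. Thus $1-p(m(\tau))\to f(\tau)$. For large $N$, the point $m(b)$ lies on the segment between $m(a)$ and $m(c)$, and $p$ is larger there than at both endpoints. □

**Proof of Proposition 3**

A positive log-concave sequence that decreases at some step decays at least geometrically from then on.

(a) For $\nu<1$, the variable $S_\ell=\ell^{1-1/\nu}Y(\ell)$ converges in distribution to a symmetric $\nu$-stable law. Hence $u(\ell)\to0$, and $u$ is not nondecreasing.

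An average of *t* variables is a Gaussian scale mixture, so $x\mapsto\mathbb P\{|S_\ell|\le x\}$ is concave on $[0,\infty)$. Therefore

$$u(\ell)=\mathbb P\{|S_\ell|\le\ell^{1-1/\nu}\}\ge\ell^{1-1/\nu}\,\mathbb P\{|S_\ell|\le1\}.$$

The last probability has a positive limit, so the decay of $u$ is not geometric.

(b) Let the noise be $\sigma BT$, where $T$ has $\nu>1$ degrees of freedom and $B$ is an independent Bernoulli$(1/2)$ variable. As $\sigma\to\infty$, we have $u(1)\to1/2$ and $u(2)\to1/4$. Fix $\sigma$ with $u(2)<u(1)$. The law of large numbers gives $u(\ell)\to1$, so $u$ is neither nondecreasing nor log-concave. □

## B REFERENCES

Anderson, T.W. 1955. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6: 170-176.

Bechhofer, R.E., A.J. Hayter, and A.C. Tamhane. 1991. Designing experiments for selecting the largest normal mean when the variances are known and unequal: Optimal sample size allocation. *J. Statist. Plann. Inference* 28: 271-289.

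Bechhofer, R.E., and D.J.-M. Nocturne. 1972. Optimal allocation of observations when comparing several treatments with a control, II: 2-sided comparisons. *Technometrics* 14: 423-436.

Blanchet, J., J. Liu, and B. Zwart. 2008. Large deviations perspective on ordinal optimization of heavy-tailed systems. *Proceedings of the 2008 Winter Simulation Conference*, 489-494.

Broadie, M., M. Han, and A. Zeevi. 2007. Implications of heavy tails on simulation-based ordinal optimization. *Proceedings of the 2007 Winter Simulation Conference*, 439-447.

Cao, Z., H. Wang, E.P. Chew, H. Li, and K.C. Tan. 2023. A budget-adaptive allocation rule for optimal computing budget allocation. arXiv:2304.02377.

Chen, C.H., J. Lin, E. Yücesan, and S.E. Chick. 2000. Simulation budget allocation for further enhancing the efficiency of ordinal optimization. *Discrete Event Dynamic Systems* 10: 251-270.

Cordero-Erausquin, D., M. Fradelizi, and B. Maurey. 2004. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214: 410-427.

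Esary, J.D., F. Proschan, and D.W. Walkup. 1967. Association of random variables, with applications. *Ann. Math. Statist.* 38: 1466-1474.

Eskenazis, A., P. Nayar, and T. Tkocz. 2018. Gaussian mixtures: Entropy and geometric inequalities. *Ann. Probab.* 46: 2908-2945. Theorem numbering as in arXiv:1611.04921.

Ferguson, T.S., and M.J. Klass. 1972. A representation of independent increment processes without Gaussian components. *Ann. Math. Statist.* 43: 1634-1643.

Glynn, P., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577-585.

Grosswald, E. 1976. The Student *t*-distribution of any degree of freedom is infinitely divisible. *Z. Wahrsch. Verw. Gebiete* 36: 103-109.

Harris, T.E. 1960. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56: 13-20.

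Nagaev, S.V. 1979. Large deviations of sums of independent random variables. *Ann. Probab.* 7: 745-789.

Peng, Y., C.H. Chen, M.C. Fu, and J.Q. Hu. 2015. Non-monotonicity of probability of correct selection. *Proceedings of the 2015 Winter Simulation Conference*.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34: 335-343.

Proschan, F. 1965. Peakedness of distributions of convex combinations. *Ann. Math. Statist.* 36: 1703-1706.

Rosiński, J. 1991. On a class of infinitely divisible processes represented as mixtures of Gaussian processes. In *Stable Processes and Related Topics*, 27-41. Birkhäuser.

Shi, X., Y. Peng, and B. Tuffin. 2024. Series expansion of probability of correct selection for improved finite budget allocation in ranking and selection. arXiv:2411.10695.

Vandewiele, G., and M. Noé. 1967. An inequality concerning tests of fit of the Kolmogorov-Smirnov type. *Ann. Math. Statist.* 38: 1240-1244.

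Watson, G.N. 1944. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.
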